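# The condition number of weighted-mean trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted-mean trimmed regions of $n$ points in $d$-space determine these points. We investigate how stably they do so. The condition number of the trimming is the largest ratio between the $q$-Wasserstein distance of two data sets of size $n$ and the maximal Hausdorff distance of their regions. For every fixed $d$ and every $1\le q\le\infty$, its order in $n$ is determined up to logarithmic factors. For $q=\infty$ the order is $n$ on the line, $n^{8/5}$ in the plane, and $n^{5/3}$ in each dimension $d\ge3$. For $d\ge2$ the exponent has a phase transition at $q=3/2$, and in the plane it has a second one at $q=5/2$. The zonoid regions alone attain these orders, and no family of weights does better. In contrast, the expected convex hull trimming and the geometric trimming have exponentially large condition numbers.

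**Keywords:** Central regions, zonoid trimming, lift zonoid, inverse stability, Wasserstein distance, Radon transform.

## 1 Introduction

Trimmed regions describe a cloud of points by a family of convex sets. Such a description should react mildly to small changes of the data, and it should lose no information. The weighted-mean trimmed regions of Dyckerhoff and Mosler (2011), in short WMT regions, meet the first demand: they are continuous in the data. They also meet the second, since they include the zonoid regions of Koshevoy and Mosler (1997), from which the data can be recovered. But regions are stored and compared with finite precision. So we have to ask whether two data sets with nearly the same regions are nearly the same, and how the answer depends on the sample size.

Call $w\in\mathbb R^n$ a *weight vector* if $0\le w_1\le\dots\le w_n$ and $\sum_j w_j=1$. For data $x=(x_1,\dots,x_n)$ in $\mathbb R^d$, the WMT region $\mathrm D_w(x)$ is the convex body with support function
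$$h_{\mathrm D_w(x)}(p)=\sum_{j=1}^n w_j\,(p'x)_{(j)},$$
where $(p'x)_{(1)}\le\dots\le(p'x)_{(n)}$ are the ordered values $p'x_i$. Putting weight $1/k$ on each of the $k$ largest values gives the zonoid region $\mathrm{ZD}_{k/n}(x)$.

**Definition 1 (Condition number).** *For two data sets $x,y$ of size $n$ and $1\le q\le\infty$ let*
$$W_q(x,y)=\min_\pi\Big(\frac1n\sum_{i=1}^n\|x_i-y_{\pi(i)}\|^q\Big)^{1/q},\qquad \Delta(x,y)=\sup_w d_H\big(\mathrm D_w(x),\mathrm D_w(y)\big).$$
*Here $\pi$ runs through the permutations, $w$ runs through the weight vectors, $d_H$ is the Hausdorff distance, and for $q=\infty$ the mean is replaced by the maximum. The* condition number *$K_q(n,d)$ is the smallest constant such that*
$$W_q(x,y)\le K_q(n,d)\,\Delta(x,y)$$
*for all data sets of size $n$ in $\mathbb R^d$.*

The data need not be bounded, separated or in general position. This paper shows that, for fixed $d$ and up to logarithmic factors, $K_q(n,d)$ has order $n^{\kappa_d(q)}$, where
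$$\kappa_d(q)=\begin{cases}1 & \text{if } d=1,\\[2pt] \max\big\{1,\ \frac32-\frac3{4q},\ \frac85-\frac1q\big\} & \text{if } d=2,\\[2pt] \max\big\{1,\ \frac53-\frac1q\big\} & \text{if } d\ge3.\end{cases}\tag{1}$$
Thus, for $q\le3/2$, the multivariate problem has the same exponent as the univariate one. For $q=2$ the exponents are $1$, $9/8$ and $7/6$, and for $q=\infty$ they are $1$, $8/5$ and $5/3$. Beyond dimension three they no longer grow.

Two kinds of earlier results are close to this question. The first concerns general measures. A zonoid determines its generating measure with Hölder stability, with exponents that deteriorate as the dimension grows (Bourgain and Lindenstrauss, 1988; Hug and Schneider, 2002). Hölder comparisons between a distribution and its projections are studied by Niles-Weed and Shkrob (2026) and Zighem (2026). Such results give no Lipschitz bound.

The second kind concerns sets of $n$ points and their ordered projections, for which Lipschitz bounds exist (Carrière et al., 2017; Balan et al., 2022). Dym et al. (2025) prove that a constant of order $n^2$ suffices for $q=2$ and that order $\sqrt n$ is necessary. Passing from regions to ordered projections costs another factor $n$. Their result therefore gives order $n^3$ for $K_2(n,d)$, and this route cannot lead below $n^{3/2}$. We work with the regions directly. To our knowledge the order of $K_q(n,d)$ has not been determined before for any $d\ge2$.

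Several of our tools are standard. The estimate in Lemma 1 belongs to the $L^2$ method of Bourgain et al. (1989), and the Radon transform is used to represent functions by hinge functions in Ongie et al. (2020). Multiscale bounds for transport costs are found, e.g., in Weed and Bach (2019). Random signs are used as in discrepancy theory (Matoušek, 1999), and the trees of Section 4 resemble those of branched transport (Xia, 2003). The main new steps are a localization argument for optimal matchings and the construction of data that hide a single surplus point.

**Overview of the paper:** Section 2 expresses $\Delta$ through the zonoid regions. Section 3 bounds the distance of the data by that of their regions. In Section 4 we construct data for which these bounds are nearly attained. Section 5 contains the main theorem, together with versions for lift zonoids and for growing dimension. Section 6 treats special families of weights, and Section 7 concludes.

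**Some notation:** We write $B(z,r)$ for the closed ball, $e_i$ for the unit vectors, and $\sigma(f)$ for the integral of $f$ with respect to a signed measure $\sigma$. The letters $c$ and $C$ denote positive constants that depend on $d$ only and may change from line to line. We always assume $n\ge2$. The unnormalized matching distance is $M_q=n^{1/q}W_q$, which decreases in $q$.

## 2 Distances between families of regions

Given $x$ and $y$, put
$$\sigma=\sum_{i=1}^n(\delta_{x_i}-\delta_{y_i}),\qquad g_{p,t}(z)=(p'z-t)_+,\qquad \eta(x,y)=\sup_{p\in S^{d-1},\,t\in\mathbb R}|\sigma(g_{p,t})|.$$
None of $W_q$, $\Delta$ and $\eta$ changes if $\mathbb R^d$ is embedded isometrically in a larger space. All three are homogeneous of degree one in the data.

**Proposition 1 (Reduction to zonoid regions).** *Let $\Delta_k=d_H(\mathrm{ZD}_{k/n}(x),\mathrm{ZD}_{k/n}(y))$. Then*
$$\Delta=\max_{1\le k\le n}\Delta_k\qquad\text{and}\qquad \eta=\max_{1\le k\le n}k\Delta_k .$$
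*In particular, $\eta\le n\Delta$.*

**Proof:** The Hausdorff distance is the uniform distance of the support functions on $S^{d-1}$. With $w_0=0$, each weight vector is a convex combination of the zonoid weight vectors, the coefficients being $k(w_{n-k+1}-w_{n-k})$. This gives the first formula.

Let $S_k(p)$ be the sum of the $k$ largest values $p'x_i$, and $S_0=0$. Then
$$\sum_i(p'x_i-t)_+=\max_{0\le k\le n}\big(S_k(p)-kt\big),\qquad S_k(p)=\min_t\Big(kt+\sum_i(p'x_i-t)_+\Big).$$
The same holds for $y$. The two identities give the two inequalities of the second formula. $\square$

In the worst case the inequality $\eta\le n\Delta$ can be reversed.

**Proposition 2 (Padding).** *Let $d\le3$, and let $x,y$ be data of size $N\le n/2$. There are data $\tilde x,\tilde y$ of size $n$ with*
$$M_q(\tilde x,\tilde y)=M_q(x,y),\qquad \eta(\tilde x,\tilde y)=\eta(x,y),\qquad \Delta(\tilde x,\tilde y)\le 12\,\eta(x,y)/n .$$

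**Proof:** Add the same $n-N$ points to both data sets. Place them at the sites $\pm\Lambda e_i$, with at least $\lfloor n/12\rfloor$ points at each site. Then $\sigma$ is unchanged. If $\Lambda$ is large, an optimal matching pairs old points with old points, so $M_q$ is unchanged too. Moreover, in every direction the $\lfloor n/12\rfloor$ largest projections belong to new points. Hence $\Delta_k=0$ for $k\le n/12$, while $\Delta_k\le\eta/k$ for all $k$. $\square$

It remains to find the largest possible ratio $M_q/\eta$.

## 3 Recovering the data from their regions

In this section we assume $\eta\le1$. We also assume that $d\ge3$ is odd, which can be achieved by an embedding. The data are called *planar* if they lie in a plane of $\mathbb R^3$. Put $s=(d+3)/2$, and let $\nabla^s f$ be the array of partial derivatives of order $s$.

**Lemma 1 (Smooth test functions).** *If $f\in C^\infty(\mathbb R^d)$ is supported in a ball of radius $\rho$, then*
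$$|\sigma(f)|\le C\rho^{1/2}\|\nabla^sf\|_2 .$$

**Proof:** Let $\mathcal Rf(p,t)$ be the integral of $f$ over the hyperplane $\{p'z=t\}$. For odd $d$, the Radon inversion formula (Helgason, 1999) states that
$$f(z)=\int_{S^{d-1}}F(p,p'z)\,dp,$$
where $F$ is a constant multiple of $\partial_t^{d-1}\mathcal Rf$. Each $F(p,\cdot)$ is supported in an interval of length $2\rho$. Therefore
$$f(z)=\int_{S^{d-1}}\int_{\mathbb R}g_{p,t}(z)\,\partial_t^2F(p,t)\,dt\,dp ,$$
and $|\sigma(f)|\le\|\partial_t^2F\|_1\le C\rho^{1/2}\|\partial_t^2F\|_2$. The Fourier transform of $\mathcal Rf(p,\cdot)$ is $\tau\mapsto\hat f(\tau p)$. By Plancherel's theorem and polar coordinates,
$$\|\partial_t^2F\|_2^2=C\int\|\xi\|^{d+3}|\hat f(\xi)|^2\,d\xi\le C\|\nabla^sf\|_2^2 .\qquad\square$$

We first bound the total displacement. The counting argument is familiar from well-separated decompositions (Callahan and Kosaraju, 1995).

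**Proposition 3 (Total displacement).** *It holds that $M_1(x,y)\le Cn$.*

**Proof:** By Kantorovich duality it suffices to show $\sigma(f)\le Cn$ for every 1-Lipschitz function $f$.

Let $Z$ be the set of all data points. Put $Z_k=Z$ for all sufficiently negative integers $k$. Inductively, let $Z_{k+1}$ be a maximal subset of $Z_k$ with mutual distances at least $2^{k+1}$. Every point of $Z$ is then within distance $2^{k+1}$ of $Z_k$.

There are smooth functions $\omega_{k,a}$, $a\in Z_k$, which are supported in $B(a,2^{k+2})$, sum to one on $Z$, and have derivatives of order $j\le s$ bounded by $C2^{-jk}$. To obtain them, take bump functions equal to one on $B(a,2^{k+1})$. Divide them by $h(\Sigma)$, where $\Sigma$ is their sum and $h\ge1/2$ is a smooth function with $h(t)=t$ for $t\ge1$.

Let $f_k=\sum_a f(a)\omega_{k,a}$. On $Z$, this function equals $f$ for small $k$ and is constant for large $k$. Also, on $Z$,
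$$f_k-f_{k+1}=\sum_{a\in Z_k,\ b\in Z_{k+1}}\big(f(a)-f(b)\big)\,\omega_{k,a}\,\omega_{k+1,b}.$$
A term can be nonzero only if $0<\|a-b\|<2^{k+4}$. In that case $a$ or $b$ belongs to $Z_k\setminus Z_{k+4}$. A given point belongs to this set for at most four values of $k$, and for each of them it has at most $C$ partners. So there are at most $Cn$ nonzero terms in all.

By Lemma 1, the integral of each term with respect to $\sigma$ is at most $C2^k\,2^{k/2}\,2^{-3k/2}=C$ in absolute value. Since $\sigma$ has total mass zero, the proposition follows. $\square$

For larger $q$ we smooth the data on all scales. Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed on $B(0,1)$, and let $\psi_r$ be the density of $r\sum_{j\ge1}2^{-j}\xi_j$. It is even and supported in $B(0,r)$. It is infinitely differentiable, because its Fourier transform decreases rapidly. Further, $\psi_{2r}$ is the convolution of $\psi_r$ with the uniform distribution on $B(0,r)$.

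**Lemma 2 (Transport across scales).** *Let $\alpha=\sum_i\alpha_i\delta_{x_i}$ and $\beta=\sum_j\beta_j\delta_{y_j}$ have nonnegative coefficients, and put $\sigma_k=(\alpha-\beta)*\psi_{2^k}$. Let $G\ge0$ be increasing. If numbers $u_i,v_j\in[0,H]$ satisfy $u_i-v_j\le G(\|x_i-y_j\|)$ for all $i,j$, then for every integer $L\ge0$*
$$\sum_i\alpha_iu_i-\sum_j\beta_jv_j\le G(2)\sum_i\alpha_i+\sum_{k=0}^{L-1}G(2^{k+2})\|\sigma_k\|_1+H\|\sigma_L\|_1 .$$

**Proof:** Define
$$U_k(z)=\max\big(\{0\}\cup\{u_i:\|x_i-z\|\le2^k\}\big),\qquad V_k(z)=\min\big(\{H\}\cup\{v_j:\|y_j-z\|\le2^k\}\big).$$
Then $U_k-V_k\le G(2^{k+1})$. Put $E_k=\int U_k\sigma_k^+-\int V_k\sigma_k^-$.

The left-hand side of the assertion is at most $\int U_0\,(\alpha*\psi_1)-\int V_0\,(\beta*\psi_1)$. Removing the common part of the two densities bounds this by $E_0+G(2)\sum_i\alpha_i$.

For $\|z'-z\|\le2^k$ we have $U_k(z)\le U_{k+1}(z')$ and $V_k(z)\ge V_{k+1}(z')$. So $E_k$ does not decrease if we convolve $\sigma_k^+$ and $\sigma_k^-$ with the uniform distribution on $B(0,2^k)$ and replace $U_k,V_k$ by $U_{k+1},V_{k+1}$. The new densities are $\sigma_{k+1}^++\gamma$ and $\sigma_{k+1}^-+\gamma$, with $\gamma\ge0$ and $\int\gamma\le\|\sigma_k\|_1$. Hence
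$$E_k\le E_{k+1}+G(2^{k+2})\|\sigma_k\|_1 .$$
Finally, $E_L\le H\|\sigma_L\|_1$. $\square$

Fix a smooth function $\chi_0:\mathbb R^d\to[0,1]$ that equals one on $B(0,1)$, is supported in $B(0,2)$, and is 2-Lipschitz.

**Lemma 3 (Local smoothing).** *Let $\chi=\chi_0((\,\cdot-z)/\rho)$, and let $N$ of the $2n$ data points lie in $B(z,2\rho)$. For $0<r\le\rho$,*
$$\|(\chi\sigma)*\psi_r\|_1\le C\min\big\{N/r,\ \rho^{1/2}r^{-3/2}N_r^{1/2}\big\},$$
*where $N_r=N$ in general and $N_r=\min\{N,(\rho/r)^2\}$ for planar data.*

**Proof:** Let $E$ be the set of points within distance $2r$ of the $N$ data points. Its volume is at most $Cr^dN_r$, and $(\chi\sigma)*\psi_r$ vanishes outside $E$.

Lemma 1, applied to $\chi\cdot\psi_r(z'-\cdot)$ with radius $r$, shows that $|(\chi\sigma)*\psi_r(z')|\le Cr^{-d-1}$ for every $z'$. This gives the first bound.

For the second, let $\theta$ be the sign of $(\chi\sigma)*\psi_r$ and put $f=\chi\cdot(\theta*\psi_r)$. The norm in question equals $\sigma(f)$. The function $f$ is supported in $E\cap B(z,2\rho)$ and satisfies $|\nabla^sf|\le Cr^{-s}$. Now apply Lemma 1 with radius $2\rho$. $\square$

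The second bound of Lemma 3 grows with $\rho$, while the data may have any diameter. So it has to be applied in a well-chosen ball. Cutting off at the boundary of that ball causes an error proportional to the total length of the matched pairs. We control this error by adding a linear term to the cost.

**Proposition 4 (Large displacements).** *Let $q=3/2$, or let the data be planar and $3/2\le q\le5/2$. Then*
$$M_q(x,y)\le C\,n^{\frac12+\frac1{4q}}\log n .$$

**Proof:** We may assume $M_q>0$.

*Step 1: The cost.* Let $T=An\log n$, where $A\ge2$ is a large constant that depends on $d$ only and is fixed in Step 4. By Proposition 3 we may assume $T>M_1$. For $\lambda>0$ consider the cost $G(t)=t^q+\lambda t$. The minimal matching cost, divided by $\lambda$, is continuous in $\lambda$. It tends to infinity as $\lambda\to0$ and to $M_1$ as $\lambda\to\infty$. Choose $\lambda$ such that the minimal cost equals $\lambda T$.

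Relabel the data so that the pairs $(x_i,y_i)$ form an optimal matching, and put $G_i=G(\|x_i-y_i\|)$. Since $M_q^q\le\lambda T$, it suffices to bound $\lambda$.

*Step 2: The ball.* Let $\varepsilon=1/32$ and $\mu=\sum_iG_i(\delta_{x_i}+\delta_{y_i})$, a measure of mass $2\lambda T$. For each atom $z$ of $\mu$, let $\rho(z)>0$ be the largest $\rho$ with $\mu(B(z,\rho))\ge\varepsilon\lambda\rho$. Clearly $\rho(z)\le64T$.

By Vitali's covering lemma there are atoms $z_j$, with radii $\rho_j=\rho(z_j)$, such that the balls $B(z_j,2\rho_j)$ are disjoint and the balls $B(z_j,6\rho_j)$ cover all atoms. The maximality of $\rho_j$ gives $2\lambda T\le6\varepsilon\lambda\sum_j\rho_j$. The disjoint balls contain at most $2n$ data points together. Hence one of them, say $B(z,2\rho)$, contains $N\ge1$ data points with $N\le6\varepsilon n\rho/T$. In summary,
$$N\le\frac{\rho}{A\log n},\qquad 1\le\rho\le64T,\qquad \mu(B(z,\rho))\ge\varepsilon\lambda\rho,\qquad \mu(B(z,2\rho))\le2\varepsilon\lambda\rho .\tag{2}$$

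*Step 3: The potentials.* Let $I$ be the set of those $i$ for which $x_i$ or $y_i$ lies in $B(z,2\rho)$. Put $H=\sum_{i\in I}G_i$, so that $H\le2\varepsilon\lambda\rho$.

The pairs in $I$ form an optimal matching of their own points. They remain optimal for the cost $\min\{G,H\}$, because a matching that uses a truncated cost pays at least $H$. By linear programming duality there are numbers $u_i,v_i$, $i\in I$, with
$$u_i-v_j\le\min\{G(\|x_i-y_j\|),H\},\qquad u_i-v_i=G_i .$$
Add a constant so that $\min_j v_j=0$. Then $0\le v_i\le u_i\le H$.

Take $\chi$ as in Lemma 3 and put $S=\sum_{i\in I}\big(\chi(x_i)u_i-\chi(y_i)v_i\big)$. The $i$-th summand is at least
$$G_i\max\{\chi(x_i),\chi(y_i)\}-H\,|\chi(x_i)-\chi(y_i)| .$$
The first terms add up to at least $\mu(B(z,\rho))/2$. Since $\|x_i-y_i\|\le G_i/\lambda$, we have
$$\sum_{i\in I}|\chi(x_i)-\chi(y_i)|\le\frac{2H}{\rho\lambda}\le4\varepsilon .$$
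Consequently,
$$S\ge\tfrac12\varepsilon\lambda\rho-8\varepsilon^2\lambda\rho=\lambda\rho/128 .\tag{3}$$

*Step 4: Comparison.* Apply Lemma 2 to the points indexed by $I$, with $\alpha_i=\chi(x_i)$, $\beta_i=\chi(y_i)$ and $2^L\le\rho<2^{L+1}$. Then $\alpha-\beta=\chi\sigma$ and $H\le\lambda2^L$. So
$$S\le C(1+\lambda)N+C\sum_{r=1,2,4,\dots,2^L}(r^q+\lambda r)\,\|(\chi\sigma)*\psi_r\|_1 .$$
By the first bound of Lemma 3, the part $\lambda r$ contributes at most $C\lambda N$ for each $r$. For the part $r^q$ use the second bound, together with
$$N_r^{1/2}\le N^{5/4-q/2}(\rho/r)^{q-3/2}.$$
This inequality is trivial for $q=3/2$, and for planar data it bounds a minimum by a weighted geometric mean. Thus the part $r^q$ contributes at most $C\rho^{q-1}N^{5/4-q/2}$ for each $r$. As $N\le\rho$, the same expression bounds $N$. There are at most $C(\log n+\log A)$ values of $r$. With (3) we obtain
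$$\frac{\lambda\rho}{128}\le C(\log n+\log A)\big(\lambda N+\rho^{q-1}N^{5/4-q/2}\big),$$
where $C$ does not depend on $A$.

By (2), we can fix $A$ so large that the term with $\lambda N$ is at most half of the left-hand side. Using (2) once more,
$$\lambda\le C(\log n)^{q/2-1/4}\rho^{q/2-3/4}\le C(\log n)^{q-1}n^{q/2-3/4}.$$
Hence $M_q^q\le\lambda T\le C(\log n)^q\,n^{q/2+1/4}$. $\square$

## 4 Data that are hard to distinguish

We now construct two data sets whose distance is caused by one surplus point. This point is hidden by many close pairs, which imitate the spreading of its mass over a large tree. A second tree carries the corresponding deficit. The two trees interlace closely but do not touch.

The construction has parameters $d$, $m$ and $J\ge1$, and we use it in two cases:

- (a) $d\in\{2,3\}$ and $m=1$;
- (b) $d=2$, $J$ is even, and $m=2^{J/2}$.

In both cases put
$$R=m2^{J/d},\qquad a=\frac{2^{-J}}{m}=\frac m{R^d},\qquad \eta_0=aR^{(d-1)/2}.$$

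### The network

A *block* is a box that contains a set with integer labels between $0$ and $m$. Two opposite faces of the box belong to this set. They are called the positive and the negative *plate* and have the labels $m$ and $0$.

A block of order $0$ is a translate of $[0,2m]\times[0,3m]^{d-1}$. It contains the *sheets* $\{2k\}\times[0,3m]^{d-1}$ for $k=0,\dots,m$. Sheet $k$ has label $m-k$, and the first and last sheets are the plates. At each *site* $z=(2k-1)e_1+(3l-2)e_2$, where $1\le k,l\le m$, we choose a sign $\varepsilon_z$ and place the signed measure
$$\nu_z=\varepsilon_z\,a\,\big(\tfrac12\delta_{z-e_2}-\delta_z+\tfrac12\delta_{z+e_2}\big).$$
Its positive and negative parts both have mass $a$. Join each positive atom to sheet $k-1$, and each negative atom to sheet $k$, by a unit segment parallel to $e_1$. These *spokes* receive the label of their sheet.

A block of order $j\ge1$ is built from two blocks of order $j-1$, its *children*, whose signs are chosen separately. Suppose their plates are orthogonal to $e_i$, and count indices modulo $d$.

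1. Place the children side by side in direction $e_i$, with a gap of width $m$.
2. Extend their bounding box by $m$ at both ends in direction $e_{i+1}$. The two new end faces are the plates.
3. Join each plate of each child to the new plate of the same sign by a segment of length $m$ parallel to $e_{i+1}$. This *connector* receives the label of the plates it joins.

The *network* is the labelled set in one block of order $J$. Let $\varphi$ denote its label function and $\nu=\sum_z\nu_z$.

During $d$ consecutive steps, each side length $b$ of a block is changed once to $b+2m$ and once to $2b+m$. So all sides of a block of order $j$ lie between $cm2^{j/d}$ and $Cm2^{j/d}$. In particular, we may place the network in $B(0,CR)$. There are $m^22^J=R^d$ sites. A comparison of volumes shows that a hyperplane meets at most $C2^{(J-j)(d-1)/d}$ blocks of order $j$, and that it passes within distance 2 of at most $CR^{d-1}$ sites.

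**Lemma 4 (Labels).** *Any two points $u,v$ of the network satisfy $|\varphi(u)-\varphi(v)|\le\|u-v\|$.*

**Proof:** In a block of order $0$, the points with label $m-k$ have their first coordinate in $[2k-1,2k+1]$. This settles labels that differ by two or more. Points with consecutive labels could be closer than 1 only if they lay on different spokes between the same two sheets. Such spokes are at least 1 apart.

Now consider a block of higher order, and recall that labels differ by at most $m$. The nearest-point projection onto the box of a child is 1-Lipschitz. It maps each connector of that child to a point of the same label. Thus, by induction, the inequality holds on a child together with its two connectors. The two children, each taken with its connectors, are at least $m$ apart. Each new plate is at least $m$ away from the children, from the other plate, and from the connectors of the other sign. This covers all cases. $\square$

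A *flow* of strength $\gamma\in(0,1]$ along a segment $[u,v]$ is the measure $\gamma(\delta_v-\delta_u)$. Its *load* is $\gamma\|v-u\|$. We call it *admissible* if the segment lies in the network and has a constant label.

**Lemma 5 (Flows).** *Let $t^+$ and $t^-$ be the centers of the positive and negative plate of the block of order $J$. Then $\nu-\delta_{t^+}+\delta_{t^-}$ is a sum of admissible flows. These fall into classes $0,\dots,J$ with the following upper bounds.*

| Class | Number of flows | Total load | Segments met by one hyperplane |
|---|---|---|---|
| $0$ | $CR^d$ | $Cm$ | $CR^{d-1}$ |
| $j\ge1$ | $C2^{J-j}$ | $Cm2^{j/d}$ | $C2^{(J-j)(d-1)/d}$ |

**Proof:** Consider a site $z$. Move the positive atoms of $\nu_z$ along their spokes and their sheet to $z-e_1$, and the negative atoms likewise to $z+e_1$. This replaces $\nu_z$ by $a(\delta_{z-e_1}-\delta_{z+e_1})$. It uses at most six flows, each of load at most $a$ and within distance 2 of $z$.

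In a block of order $0$, the sum over $k$ now telescopes. It leaves $m$ atoms of mass $a$ on the positive plate and $m$ atoms of mass $-a$ on the negative plate. Move them straight to the centers of the plates, which requires $2m$ flows of load at most $Cam$.

All flows used so far form class $0$. Their total load is at most $CaR^d=Cm$. A hyperplane meets at most $CR^{d-1}+Cm(R/m)^{d-1}\le CR^{d-1}$ of them.

Each block of order $0$ now carries the masses $\pm2^{-J}$ at the centers of its plates. Inductively, in a block of order $j$, move the masses $\pm2^{j-1-J}$ of the two children to the centers of the new plates. Each of the four paths runs along a plate of a child, a connector and a new plate. So it consists of at most three segments, of length at most $Cm2^{j/d}$. These flows form class $j$, and the bounds follow by counting the blocks of order $j$. $\square$

### From flows to data

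Data points have unit mass, so each flow has to be imitated by pairs of points.

**Proposition 5 (A hidden point).** *In each of the cases (a) and (b) there are data $x,y$ of equal size $N\le C(JR/\eta_0+R^d)$ such that*
$$\eta(x,y)\le CJ\eta_0\qquad\text{and}\qquad M_q(x,y)\ge m^{1/q}\quad\text{for all } 1\le q\le\infty .$$

**Proof:** *The signs.* Choose the signs independently and uniformly. The measure $\nu_z$ annihilates affine functions. So $\nu_z(g_{p,t})$ vanishes unless the hyperplane $\{p'u=t\}$ passes within distance 1 of $z$, and it is at most $a$ in absolute value. Hence $\nu(g_{p,t})$ is a sum of independent centered variables whose squared bounds add up to at most $Ca^2R^{d-1}=C\eta_0^2$.

The function $(p,t)\mapsto\nu(g_{p,t})$ vanishes for $|t|>CR$ and has Lipschitz constant at most $R^C$. Apply Hoeffding's inequality on a net of at most $R^C$ pairs $(p,t)$. Since $\log R\le CJ$, there are signs with
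$$\sup_{p,t}|\nu(g_{p,t})|\le C\sqrt J\,\eta_0 .\tag{4}$$
Fix these signs.

*The pairs.* Put
$$\ell_0=a,\qquad \ell_j=\eta_0\,2^{-(J-j)(d-1)/(2d)}\quad(j\ge1).$$
Consider a flow of class $j$ and strength $\gamma$ along $[u,v]$. Let $k=\lceil\gamma\|v-u\|/\ell_j\rceil$ and $z(\tau)=u+\tau(v-u)$. Draw $\omega$ uniformly from $[0,1]$, independently for each flow. Let $E$ be the set of those $\tau\in[0,1]$ for which the fractional part of $k\tau+\omega$ is less than $\gamma$. This set consists of at most $k+1$ intervals. For each of them, with endpoints $\tau<\tau'$, put $z(\tau')$ into $x$ and $z(\tau)$ into $y$. Finally, add $t^+$ to $x$ and $t^-$ to $y$.

By Lemma 5, class $0$ produces at most $C(R^d+m/a)\le CR^d$ pairs. Class $j\ge1$ produces at most
$$C2^{J-j}+C\,\frac{m2^{j/d}}{\ell_j}=C2^{J-j}+C\,\frac R{\eta_0}\,2^{(J-j)(d-3)/(2d)}$$
pairs. As $d\le3$, the bound on $N$ follows.

*The regions are close.* Replacing one flow by its pairs changes the integral of $g_{p,t}$ by
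$$\int_0^1\big(\mathbf 1_E(\tau)-\gamma\big)\,\frac d{d\tau}g_{p,t}(z(\tau))\,d\tau .$$
This variable has mean zero. The derivative equals $p'(v-u)$ on a subinterval of $[0,1]$ and is zero elsewhere. The integral of $\mathbf 1_E-\gamma$ vanishes over $[0,1]$, and over any subinterval it is at most $\gamma/k$ in absolute value. So the change is bounded by $\ell_j$, and it is zero unless the hyperplane meets $[u,v]$.

By the last column of the table, the squared bounds add up to at most $C\eta_0^2$ in each class, hence to at most $CJ\eta_0^2$ in all. The function $(p,t)\mapsto(\sigma-\nu)(g_{p,t})$ also vanishes for $|t|>CR$ and has Lipschitz constant at most $R^C$. Hoeffding's inequality on a net therefore yields a realization with
$$\sup_{p,t}|(\sigma-\nu)(g_{p,t})|\le CJ\eta_0 .$$
Together with (4) this gives $\eta\le CJ\eta_0$.

*The data are far apart.* The two points of each pair have the same label. Thus $\sigma(\varphi)=\varphi(t^+)-\varphi(t^-)=m$. Labels are integers, so by Lemma 4, for every permutation $\pi$ and finite $q$,
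$$\sum_i\|x_i-y_{\pi(i)}\|^q\ge\sum_i|\varphi(x_i)-\varphi(y_{\pi(i)})|^q\ge\sigma(\varphi)=m .$$
Also, every matching joins two points with different labels, whence $M_\infty\ge1$. $\square$

## 5 The order of the condition number

The propositions of the last three sections combine to give the main result.

**Theorem 1 (Condition number).** *Let $\kappa_d(q)$ be given by (1). For each $d\ge1$ there are constants $c,C>0$ such that, for all $n\ge2$ and $1\le q\le\infty$,*
$$c\,\frac{n^{\kappa_d(q)}}{(\log n)^2}\le K_q(n,d)\le C\,n^{\kappa_d(q)}\log n .$$
*The logarithm can be dropped from the lower bound if $q\le3/2$, from the upper bound if $q=1$, and from both if $d=1$.*

**Proof:** Put $\vartheta=\kappa_d(q)-1+1/q$. Explicitly, $\vartheta=1/q$ for $d=1$, and
$$\vartheta=\max\Big\{\frac1q,\ \frac12+\frac1{4q},\ \frac35\Big\}\quad(d=2),\qquad \vartheta=\max\Big\{\frac1q,\ \frac23\Big\}\quad(d\ge3).$$

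*Upper bound.* Let $d\ge2$ and $\eta\le1$. Proposition 4 gives $M_{3/2}\le Cn^{2/3}\log n$. For $q\le3/2$, Hölder's inequality then yields $M_q\le Cn^{1/q}\log n$. For $q\ge3/2$ we have $M_q\le M_{3/2}$. In the plane, Proposition 4 covers $3/2\le q\le5/2$, and for larger $q$ we use $M_q\le M_{5/2}\le Cn^{3/5}\log n$. By homogeneity, arbitrary data satisfy
$$M_q\le Cn^{\vartheta}(\log n)\,\eta .\tag{5}$$
Now use $W_q=n^{-1/q}M_q$ and $\eta\le n\Delta$.

For $q=1$, Proposition 3 gives (5) without the logarithm. For $d=1$, each order statistic is a difference $S_k-S_{k-1}$. So corresponding order statistics of $x$ and $y$ differ by at most $2\eta$, and $W_q\le2n\Delta$.

*Lower bound.* A translation of the data shows $K_q\ge1$, so we may assume that $n$ is large. By Proposition 2 and embedding, it suffices to find data of size at most $n/2$, in dimension at most $\min\{d,3\}$, with $M_q/\eta\ge cn^\vartheta/(\log n)^2$.

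On the line, let $x$ consist of the points $4l-1$ and $4l+1$, and let $y$ contain $4l$ twice, for $l=1,\dots,\lfloor n/4\rfloor$. Then $\sigma(g_{p,\cdot})$ is a sum of tent functions of height one with disjoint supports, so $\eta=1$. Every point of $x$ must move by at least 1. Hence $M_q/\eta\ge cn^{1/q}$, without a logarithm.

In case (a) of Proposition 5 we have $\eta_0=R^{-(d+1)/2}$ and $N\le CJR^{(d+3)/2}$. Take the largest $J$ for which this bound is at most $n/2$. Then
$$\frac{M_q}\eta\ge\frac{cR^{(d+1)/2}}{J}\ge\frac c{\log n}\Big(\frac n{\log n}\Big)^{\frac{d+1}{d+3}} .$$
The exponent is $3/5$ for $d=2$ and $2/3$ for $d=3$.

In case (b) we have $R=m^2$, $\eta_0=m^{-2}$ and $N\le CJm^4$. The largest admissible even $J$ gives
$$\frac{M_q}\eta\ge\frac{c\,m^{2+1/q}}J\ge\frac c{\log n}\Big(\frac n{\log n}\Big)^{\frac12+\frac1{4q}} .$$
These examples cover all the terms in $\vartheta$. $\square$

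The zonoid regions can be assembled into one convex body, the lift zonoid $\hat Z(x)=\frac1n\sum_i[0,(1,x_i)]\subset\mathbb R^{d+1}$; see Mosler (2002). The inverse of this representation has a Lipschitz constant of the same order.

**Corollary 1 (Lift zonoids).** *For data in the unit ball, Theorem 1 remains true if $\Delta(x,y)$ is replaced by $d_H(\hat Z(x),\hat Z(y))$ in Definition 1.*

**Proof:** The support function of $\hat Z(x)$ at $(-t,p)$ is $\frac1n\sum_i(p'x_i-t)_+$. For data in the unit ball, the supremum in $\eta$ may be restricted to $|t|\le1$. Therefore
$$d_H(\hat Z(x),\hat Z(y))\le\eta/n\le\sqrt2\,d_H(\hat Z(x),\hat Z(y)).$$
The proof of Theorem 1 bounds the largest ratio of $W_q$ to $\eta/n$ from both sides, and its examples can be scaled into the unit ball. $\square$

The constants in Theorem 1 depend on the dimension. At the price of a slightly larger exponent, this dependence can be reduced to a square root.

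**Corollary 2 (Growing dimension).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge2$, $d\ge1$ and $1\le q\le\infty$,*
$$K_q(n,d)\le C_\varepsilon\sqrt d\;n^{\kappa_3(q)+\varepsilon}.$$

**Proof:** Fix an integer $k\ge3$ with $2/k<\varepsilon$. Let $\Gamma$ be a $k\times d$ matrix of independent standard normal variables. For $v\ne0$ we have $P(\|\Gamma v\|\le t\|v\|)\le t^k$. Also, $P(\|\Gamma\|>2\sqrt{kd})\le1/4$ by Markov's inequality. So there is a matrix with $\|\Gamma\|\le2\sqrt{kd}$ and
$$\|\Gamma(x_i-y_j)\|\ge(2n^2)^{-1/k}\|x_i-y_j\|\quad\text{for all } i,j .$$
The definition of the support function shows that $\mathrm D_w(\Gamma x)=\Gamma\,\mathrm D_w(x)$. Hence $\Delta(\Gamma x,\Gamma y)\le\|\Gamma\|\Delta(x,y)$. Apply Theorem 1 in dimension $k$. $\square$

## 6 Special families of regions

In applications a single family of weights is used. Its condition number is defined by restricting the supremum in $\Delta$ to that family. It is never smaller than $K_q(n,d)$, and by Proposition 1 the zonoid family attains this value.

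Dyckerhoff and Mosler (2011) also consider the following families, the first of which is due to Cascos (2007):

- ECH regions, with $w_j=\binom{j-1}{b-1}\big/\binom nb$ for $b=1,\dots,n$;
- CECH\* regions, with $w_j=(j/n)^{1/\alpha}-((j-1)/n)^{1/\alpha}$ for $0<\alpha\le1$;
- geometrically trimmed regions, with $w_j=(1-\alpha)\alpha^{n-j}/(1-\alpha^n)$ for $0<\alpha<1$.

In each case the weight vectors span $\mathbb R^n$. So each family determines the zonoid regions, and hence the data. But it does so in a very unstable way.

**Proposition 6 (Smooth weights).** *For $n\ge8$, every $d$ and every $q$, each of these three families has condition number at least $2^{n/4}/(4n)$.*

**Proof:** It suffices to consider $d=1$. Let $k=\lfloor n/4\rfloor-1$, $j_0=\lceil n/4\rceil+1$ and $x_j=2j$. Put
$$y_{j_0+i}=x_{j_0+i}+(-1)^i\binom ki2^{-k}\qquad(i=0,\dots,k),$$
and $y_j=x_j$ otherwise. The order of the points is preserved, so $W_q\ge W_1=1/n$.

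Each endpoint of the interval $\mathrm D_w$ moves by $2^{-k}$ times a $k$-th difference of the weights. This difference involves indices $j,\dots,j+k$ between $n/4+1$ and $3n/4$. We show that its absolute value is at most one.

For the ECH weights it equals $\binom{j-1}{b-1-k}\big/\binom nb\le w_{j+k}$. For the geometric weights it equals $(1-\alpha)^kw_{j+k}$. For the CECH\* weights it is a difference of order $k+1$ and step $1/n$ of the function $t^{1/\alpha}$ on $[1/4,3/4]$. This function is holomorphic and bounded by one on the open disc of radius $1/4$ about any such $t$. By Cauchy's estimate, the difference is at most $(k+1)!\,(4/n)^{k+1}\le1$.

Thus all regions of $x$ and $y$ are within distance $2^{-k}\le4\cdot2^{-n/4}$ of each other. $\square$

## 7 Conclusions

The statement that trimmed regions carry the full information on the data has been made quantitative. If the zonoid regions of two samples of size $n$ agree within $\Delta$, the samples can be matched with mean displacement at most $Cn\Delta$, and this order is exact. They can also be matched so that no point moves by more than $Cn^{5/3}(\log n)\Delta$. In dimension $d\ge3$ the exponent $5/3$ cannot be lowered, while in the plane the correct exponent is $8/5$.

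The results also separate families of regions that share the same qualitative properties. The zonoid, CECH\* and geometric trimmings are all continuous, subadditive and monotone, and each of them determines the data. Among these, only the zonoid trimming does so with a polynomial condition number.

Two questions remain open. The upper and lower bounds of Theorem 1 differ by a factor of order at most $(\log n)^3$, and we do not know the exact logarithmic order in general. Further, the bounds concern the worst case. The data of Section 4 are highly structured, and a sample from a smooth density may be better conditioned.
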